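# PAC-Learning of Weights from Unreliable Triads under Every Distribution of Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Satoh and Okamoto showed that the weights of a distance function can be PAC-learned from an infallible teacher. Their teacher either marks random pairs of cases as $NEAR$ or $FAR$, or tells for random triads $(A,B,C)$ which of $B$ and $C$ is closer to $A$. We let the teacher err with a probability that depends on the question in an unknown way. Their reduction then leads to half-spaces with Massart or Tsybakov noise. Even for Massart noise, the best efficient distribution-free algorithms stop at the noise rate, and there is strong evidence that this cannot be improved.

We prove that triads escape this barrier. For every distribution of cases, a polynomial-time algorithm finds weights such that a random triad has probability at most $\epsilon$ of being misordered while its two distances differ by a relative amount $\gamma$ or more. The algorithm asks no queries, and each triad consists of three freshly drawn cases. The result holds for every metric that is a weighted sum of given symmetric functions. In contrast, $NEAR$/$FAR$ information remains as hard as noisy half-spaces.

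## Introduction

A case-based reasoning system retrieves old cases by a similarity function, and the weights in this function have to come from somewhere. (Satoh & Okamoto 1994) proposes to learn them from the qualitative judgments of a teacher. It treats $NEAR$/$FAR$ judgments on pairs and the method of triads (Torgerson 1952), translates each judgment into a linear inequality, and solves the inequalities by linear programming. A single wrong judgment can make the program infeasible. Human teachers give many wrong judgments, and they give more of them on some questions than on others.

Later analyses of metric learning are mainly statistical. (Verma & Branson 2015) and (Alon et al. 2024) bound sample sizes. (Jain et al. 2017) recovers a metric from noisy triads when the probability of an answer is a known function of the distances.

For unknown error probabilities, the strongest algorithms come from the theory of half-spaces. (Blum et al. 1998) and (Cohen 1997) handle an error probability that is the same for all examples. In the bounded noise model (Sloan 1988; Massart & Nédélec 2006), it varies arbitrarily below some $\eta<1/2$. There, (Diakonikolas et al. 2019) and (Chen et al. 2020) find a hypothesis that disagrees with the teacher with probability at most $\eta+\epsilon$. Such a hypothesis may differ from the truth on a constant fraction of the examples, however small $\epsilon$ is. (Nasser & Tiegel 2022) and (Diakonikolas et al. 2022a; 2022b) give statistical query and cryptographic lower bounds against doing substantially better.

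Arbitrarily small error has needed more assumptions. (Awasthi et al. 2016) and (Diakonikolas et al. 2021) assume log-concave or similarly regular distributions, and (Ge et al. 2024) applies such results to paired comparisons. (Hopkins et al. 2020) lets the learner choose its comparisons, so that it can sort a sample.

To see the difficulty, consider a set of triads in which $B$ is the farther case 80% of the time. Suppose the teacher errs with probability 0.4 on those triads and never on the others. Then the teacher calls $B$ farther only 48% of the time. A majority can thus be trusted only on a set where the true answer is almost constant, and the learner must find such sets without knowing the weights. It must also find them at unknown scales. An attribute of weight $2^{-100}$ decides every comparison among cases that agree on the heavier attributes.

In this paper, we show that such sets can always be found. We use what the translation into half-spaces forgets: the three cases of a triad are independent, and a distance is symmetric and obeys a triangle inequality. As a result, weights can be learned from unreliable triads to any accuracy, apart from near ties, in polynomial time and for every distribution of cases. We also show that noisy half-spaces reappear if we count near ties, drop independence or symmetry, or use $NEAR$/$FAR$ information. The two kinds of information in (Satoh & Okamoto 1994), which behave alike without noise, therefore behave very differently with it.

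Several tools are borrowed. Lemma 1 is a form of the outlier removal of (Blum et al. 1998; Dunagan & Vempala 2004). Improving a candidate by finding a region where the teacher contradicts it is the approach of (Chen et al. 2020; Diakonikolas et al. 2021), and the latter also uses thin bands, as our Lemma 3 does. (Cohen 1997) uses the ellipsoid method with noisy labels, and (Balcan & Blum 2006) uses random cases as landmarks. Our contribution is to construct the contradicting region without any assumption on the distribution of cases.

## Formal Problem Description

Let $\mathbf P$ be a probability distribution over a countable set of cases. We are given a function $\phi$ which maps two cases to a vector of $n$ integers of absolute value at most $2^b$, with $\phi(A,B)=\phi(B,A)$. The learner can evaluate $\phi$ in one step on any two cases it has seen. Put

$$dist_W(A,B)=W\cdot\phi(A,B).$$

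The teacher has a weight vector $W^*\in\{0,1,\dots,2^b\}^n$, and we write $d=dist_{W^*}$. We assume that $d\ge0$ and that, for some $q\ge1$ and all cases,

$$d(A,C)\le q\max(d(A,B),d(B,C)).\tag{1}$$

The distance of (Satoh & Okamoto 1994), with numbers of finite precision, has $\phi_{(i)}(A,B)=(A_{(i)}-B_{(i)})^2$ and $q=4$. A weighted sum of arbitrary metrics, such as edit distances or distances between symbolic values, has $q=2$.

The *gap* of a triad $(A,B,C)$ is

$$\frac{|d(A,B)-d(A,C)|}{\max(d(A,B),d(A,C))},$$

where $0/0=0$. A triad with gap $0$ is *tied*. The teacher answers $y=1$ to claim that $d(A,B)>d(A,C)$, and $y=-1$ otherwise.

On a triad that is not tied, let $\beta$ be the probability of the right answer minus that of the wrong one. On a tied triad the answer is arbitrary, and we put $\beta=0$. We write $\mathbf E[f;S]$ for the expectation of $f$ times the indicator of $S$.

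For $0<c\le1\le\kappa$, the teacher is *$(c,\kappa)$-reliable* if, for every $s\in(0,1]$ and every set $S$ of triads with gap at least $s$,

$$\mathbf E[\beta;S]\ge c\,(s\,\mathbf P^3(S))^\kappa.\tag{2}$$

In particular, $\beta\ge0$ almost surely. Condition (2) covers the following teachers.

- Bounded noise, with $c=1-2\eta$ and $\kappa=1$.
- The noise of (Tsybakov 2004), which is (2) without the factor $s$.
- Every teacher who is at least as accurate on each triad as the rule that calls $B$ farther with probability $d(A,B)/(d(A,B)+d(A,C))$; compare (Tamuz et al. 2011). Here $c=1/2$ and $\kappa=1$.

Let $\mathit{diff}_\gamma(W,W^*)$ be the set of triads with gap at least $\gamma$ on which $dist_W(A,B)-dist_W(A,C)$ is zero or has the wrong sign. We call $W$ an *$(\epsilon,\gamma)$-approximation* of $W^*$ if $\mathbf P^3(\mathit{diff}_\gamma(W,W^*))\le\epsilon$.

**Theorem 1** *For each fixed $\kappa\ge1$, one learning algorithm has the following properties for every $\mathbf P$ and $\phi$, and all $\epsilon,\gamma,\delta\in(0,1)$.*

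1. *The teacher may use any $W^*$ as above and may answer in any $(c,\kappa)$-reliable way.*
2. *The algorithm receives $n,b,q,c,\epsilon,\gamma,\delta$ and $N$ independent triads from $\mathbf P^3$, each answered once and independently of the others.*
3. *It returns a vector $W\in[0,\infty)^n$.*
4. *With probability at least $1-\delta$, $W$ is an $(\epsilon,\gamma)$-approximation of $W^*$.*
5. *Both $N$ and the running time are polynomial in $n$, $b$, $q$, $\frac1c$, $\frac1\epsilon$, $\frac1\gamma$ and $\log\frac1\delta$.*

**Proof:** Write $w=W^*$. We may assume $w\ne0$, $n\ge2$ and $\gamma\le1/2$. The number $R=n2^b$ bounds the Euclidean norms of $w$ and $\phi$, so $d$ takes integer values in $[0,R^2]$. The unit ball is denoted by $\mathbb B$.

A positive number is *non-negligible* if it can be computed from the parameters and its inverse is polynomial in $n,b,q,1/c,1/\epsilon,1/\gamma$. All estimates are averages over fresh triads, with accuracy guaranteed by Hoeffding's inequality. Conditional distributions are sampled by rejection. A subroutine that exceeds its polynomial time bound is abandoned.

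For a vector $v$ and $s>0$, an *$s$-mistake* of $v$ is a triad with gap at least $s$ such that

$$d(A,B)>d(A,C)\quad\text{and}\quad dist_v(A,B)\le dist_v(A,C).$$

Call $v$ *bad* if it is not an $(\epsilon,\gamma)$-approximation. Since $B$ and $C$ are exchangeable, the $\gamma$-mistakes of a bad vector have probability at least $\epsilon_0=\epsilon/2$.

Given a bad $v$, Steps 1 and 2 find coordinates in which some of its mistakes are large. Steps 3 and 4 use them to isolate a set consisting almost entirely of mistakes. Step 5 uses that set to improve $v$.

**Step 1: removing outliers.**

**Lemma 1** *For $\ell\in(0,1)$ there is $\lambda=\lambda(\ell)\le1/2$, with $1/\lambda$ polynomial in $n,b,1/\ell$, for which the following holds. Given samples from a distribution $Q$ on integer vectors of norm at most $R$, we can compute in polynomial time a nonsingular rational matrix $F$ such that, with probability at least $9/10$,*

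- *$Q(F\mathbb B)\ge1-\ell$, and*
- *$\sigma=|F^Tw|$ satisfies either $\sigma\le1$ or $Q(\{x\in F\mathbb B:|w\cdot x|\ge\lambda\sigma\})\ge\lambda$.*

Note that $|w\cdot x|\le\sigma$ for all $x\in F\mathbb B$.

*Proof.* Choose a polynomially large integer $\Lambda$ with

$$\Lambda\ge\frac{2n}{\ell}\left(1+n\log_2(1+16\Lambda R^4)\right),$$

and put $\lambda=1/(64\Lambda)$ and $\zeta=1/(16\Lambda R^2)$. Draw $m$ vectors. Intersections of an ellipsoid with a set $\{|w\cdot x|\ge s\}$ have VC dimension $O(n^2)$. So for polynomial $m$, with probability at least $9/10$, all their frequencies are within $\lambda$ of their probabilities (Vapnik & Chervonenkis 1971).

For a part $S$ of the sample, let

$$H_S=\zeta I+\frac1m\sum_{x\in S}xx^T,\qquad S'=\{x\in S:x^TH_S^{-1}x\le\Lambda\}.$$

Start with the whole sample, and replace $S$ by $S'$ as long as $\det H_{S'}<\frac12\det H_S$. Since $\sum_{x\in S}x^TH_S^{-1}x\le nm$, each round removes at most $nm/\Lambda$ vectors. The determinant stays between $\zeta^n$ and $(\zeta+R^2)^n$. By the choice of $\Lambda$, the last $S'$ contains at least $(1-\ell/2)m$ vectors.

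At the end, the eigenvalues of $H_S^{-1}H_{S'}$ lie in $(0,1]$ and have product at least $1/2$. Hence $H_S\preceq2H_{S'}$. Compute $F$ with $\Lambda H_S\preceq FF^T\preceq4\Lambda H_S$ by rounding the square roots in an $LDL^T$ factorization. Then $S'\subseteq F\mathbb B$, which gives the first claim. Moreover,

$$\sigma^2\le8\Lambda\,w^TH_{S'}w\le\frac12+\frac{8\Lambda}m\sum_{x\in S'}(w\cdot x)^2.$$

If $\sigma>1$, the sum is at least $m\sigma^2/(16\Lambda)$. Each term is at most $\sigma^2$, so at least $m/(32\Lambda)=2\lambda m$ terms are at least $\sigma^2/(32\Lambda)\ge\lambda^2\sigma^2$. This gives the second claim. □

**Step 2: finding the scale of a mistake.**

A *view* is a pair $(F_1,F_2)$ of nonsingular rational $n\times n$ matrices. A pair of cases is *visible* if its vector $\phi$ lies in $F_1\mathbb B\cup F_2\mathbb B$. A triad is visible if $(A,B)$ and $(A,C)$ are.

For a visible pair, let $\psi=(F_1^{-1}\phi,0)$ if $\phi\in F_1\mathbb B$, and $\psi=(0,F_2^{-1}\phi)$ otherwise. Put

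$$\sigma_i=|F_i^Tw|,\qquad\sigma=\sqrt{\sigma_1^2+\sigma_2^2},\qquad w'=(F_1^Tw,F_2^Tw)/\sigma.$$

Then $|w'|=1$ and $|\psi|\le1$, and on visible pairs

$$Y(A,B):=w'\cdot\psi(A,B)=d(A,B)/\sigma\in[0,1].$$

The learner can compute $\psi$, although it does not know $w'$ or $\sigma$.

**Lemma 2** *There are non-negligible $\pi,\nu,h$ and a polynomial-time procedure which, given a bad rational $v$, finds with probability at least $\pi/2$ a view in which the visible triads satisfying*

$$dist_v(A,B)\le dist_v(A,C),\qquad Y(A,B)-Y(A,C)\ge9h\tag{3}$$

*have probability at least $\nu$.*

*Proof.* Let $m_0$ be the number of powers of two in $[1,R^2]$. Define, in this order,

$$e=\frac{\epsilon_0^2}{48m_0},\quad\pi=\frac{e\epsilon_0^2}{48},\quad\lambda_1=\lambda(\pi/2),\quad\alpha=\frac{\lambda_1\pi}2,\quad\nu_1=\frac{\alpha\pi}2,$$

$$\lambda_2=\lambda(\nu_1/2),\quad\nu=\lambda_2\nu_1,\quad h=\frac{\gamma\lambda_1\lambda_2}{117q^2}.$$

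Let $V(O,X)=\{B:dist_v(O,B)\le dist_v(O,X)\}$. The procedure is as follows.

1. Draw cases $O,O'$ from $\mathbf P$, and put $V=V(O,O')$.
2. Obtain $F_1$ from Lemma 1, with $\ell=\pi/2$, for the distribution of $\phi(A,C)$ given $A,C\in V$.
3. Let $G$ be the set of triads with $\phi(A,C)\in F_1\mathbb B$ and $dist_v(A,B)\le dist_v(A,C)$. Obtain $F_2$ from Lemma 1, with $\ell=\nu_1/2$, for the distribution of $\phi(A,B)$ given $G$.

The danger is that $V$ contains cases which are really very far away, so that the view is too coarse. We show that in this event there are other mistakes at the coarser scale.

Let $r(O,X)$ be the largest power of two $s\ge1$ such that

$$\mathbf P(\{B\in V(O,X):d(O,B)\ge s\})\ge\alpha,$$

and let $r(O,X)=1$ if there is none. Call $(O,A,C)$ *useful* if, with probability at least $\alpha$ over $B$, the triad $(A,B,C)$ is a $\gamma$-mistake and

$$\max(r(O,A),r(O,C))\le2q\,d(A,B).$$

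*(a) Useful triples have probability at least $\epsilon_0^2/12$.*

By the Cauchy–Schwarz inequality, with probability at least $\epsilon_0^2$ over $(O,A,B,C)$, both $(A,B,C)$ and $(A,B,O)$ are $\gamma$-mistakes. By (1), the three sides of the triangle $O,A,C$ are then at most $q\,d(A,B)$. Let $r^*$ be the largest value of $r$ on the six ordered pairs of its vertices.

Suppose that the quadruples of this kind with $r^*\le2q\,d(A,B)$ have probability at least $\epsilon_0^2/2$. Since $\alpha\le\epsilon_0^2/4$, useful triples then have probability at least $\epsilon_0^2/4$.

Otherwise, with probability at least $\epsilon_0^2/2$, a random triangle has $r^*>2$ and all sides less than $r^*/2$. Rename its vertices so that $r(A,C)=r^*$. With probability at least $\alpha$, a new case $B$ lies in $V(A,C)$ and has $d(A,B)\ge r^*>2d(A,C)$. Then $(A,B,C)$ is a $\gamma$-mistake, and $r(O,A),r(O,C)\le d(A,B)$. So one of the six orderings of the triangle is useful. This proves (a).

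*(b) Replacing $A$ and $C$ by an independent case.*

Call $(O,X)$ *stable* if, with probability at least $e$ over $O'$,

$$r(O,O')=r(O,X)\quad\text{and}\quad dist_v(O,O')\ge dist_v(O,X).$$

Fix $O$ and a value of $r(O,X)$. The unstable $X$ with this value have probability less than $e$, as we see by applying the definition to one of them with the least $dist_v(O,X)$. Hence the useful triples for which $(O,A)$ and $(O,C)$ are both stable have probability at least $\epsilon_0^2/12-2m_0e=\epsilon_0^2/24$.

For such a triple, apply stability to whichever of $A,C$ is farther from $O$ under $v$. We find that with probability at least $2\pi$ over $(O,O',A,C)$,

$$(O,A,C)\text{ is useful},\quad A,C\in V(O,O'),\quad r(O,O')\le\max(r(O,A),r(O,C)).\tag{4}$$

So with probability at least $\pi$ over $(O,O')$, the pairs $(A,C)$ satisfying (4) have probability at least $\pi$. Assume that this happens, so that $\mathbf P(V)^2\ge\pi$. Assume also that both calls of Lemma 1 succeed. All this has probability at least $\pi/2$.

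*(c) The first matrix.*

We claim that $\sigma_1\le2q\,r(O,O')/\lambda_1$. This is clear if $\sigma_1\le1$. Otherwise the pairs in $V\times V$ with distance at least $\lambda_1\sigma_1$ have probability at least $\lambda_1\pi$. By (1), each of them contains a case $X$ with $d(O,X)\ge\lambda_1\sigma_1/q$. Such cases $X\in V$ therefore have probability at least $\lambda_1\pi/2=\alpha$, and the claim follows from the definition of $r$.

The pairs satisfying (4) and $\phi(A,C)\in F_1\mathbb B$ have probability at least $\pi/2$. By usefulness, $G$ contains a set $G_0$ of $\gamma$-mistakes, of probability at least $\nu_1$, on which

$$d(A,B)\ge\max\left(1,\frac{\lambda_1\sigma_1}{4q^2}\right).$$

*(d) The second matrix.*

Suppose $\sigma_2\le\max(1,2\sigma_1/\lambda_2)$. The visible triads of $G_0$ have probability at least $\nu_1/2\ge\nu$. On them,

$$\sigma\le1+\frac{3\sigma_1}{\lambda_2}\le\frac{13q^2}{\lambda_1\lambda_2}d(A,B).$$

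Since $d(A,B)-d(A,C)\ge\gamma d(A,B)$, they satisfy (3).

Suppose instead that $\sigma_2>\max(1,2\sigma_1/\lambda_2)$. By Lemma 1, the visible triads of $G$ with $d(A,B)\ge\lambda_2\sigma_2$ have probability at least $\lambda_2\nu_1=\nu$. On them $d(A,C)\le\sigma_1<\lambda_2\sigma_2/2$. As $\sigma\le2\sigma_2$, we get $Y(A,B)-Y(A,C)\ge\lambda_2/4\ge9h$. □

**Step 3: recognizing nearly equal distances.**

We recall the shallow-cut ellipsoid method (Grötschel et al. 1988, Chapter 3). Let $E=o+M\mathbb B$ be an ellipsoid in dimension $k\ge2$ which contains a set $\Pi$. A *cut* is a rational vector $g\ne0$ such that

$$g\cdot\theta\ge-\frac{|g|}{2k}\quad\text{whenever }o+M\theta\in\Pi.$$

From a cut one computes an ellipsoid which contains $\Pi$ and has at most $\exp(-1/(20k))$ times the volume of $E$. With the usual rounding, polynomially many updates take polynomial time.

We write $|z|_E=|M^Tz|$, which is the maximum of $|(x-o)\cdot z|$ over $x\in E$.

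**Lemma 3** *Fix a view. Let $z=\psi(A,B)-\psi(A,C)$ on visible triads and $z=0$ on the others. Put $k=2n$ and $K=32k^2$. Given $\tau,\rho\in(0,1)$, we can find with probability at least $9/10$ a vector $u$ with $|u|\le2$ and*

$$\mathbf P^3\big(|w'\cdot z|>\tau+(K+1)|u\cdot z|\big)\le\rho.$$

*The time is polynomial in $n,b,1/c,1/\tau,1/\rho$ and the length of the view.*

It is essential that $K$ does not depend on $\rho$.

*Proof.* Take a rational $\xi>0$, with polynomial inverse, such that

$$132kK\xi\le c\left(\frac{\tau\rho}{2kK^2}\right)^\kappa.\tag{5}$$

Let $\Pi$ be the ball of radius $\xi\tau/2$ around $w'$, and start with $E=2\mathbb B$. In each round we either return the center $o$ or find a cut. By comparing volumes, there are $O(k^2\log(4/\xi\tau))$ rounds. If $|o|>2$, then $-M^To$ is a cut. So assume $|o|\le2$.

Let $U$ be the set of triads with $|z|_E>\max(\tau,K|o\cdot z|)$. On $U$, put

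$$a=\frac{M^Tz}{|z|_E},\qquad t=\frac{o\cdot z}{|z|_E},\qquad f=\frac{w'\cdot z}{|z|_E}.$$

Then $|a|=1$, $|t|<1/K$ and $|f|\le2$. Given the triad, the expectation of $yf$ is $\beta|f|$. Also,

$$|t+\theta\cdot a-f|\le\xi\quad\text{whenever }o+M\theta\in\Pi.\tag{6}$$

Partition $U$ into $U_1,\dots,U_k$ so that $|a_j|\ge1/\sqrt k$ on $U_j$. Estimate their probabilities within $\rho/(4k)$. If no estimate exceeds $3\rho/(4k)$, return $u=o$. This is correct, because $\mathbf P^3(U)\le\rho$ and $|w'\cdot z|\le|o\cdot z|+|z|_E$. Otherwise we have found $j$ with $\mathbf P^3(U_j)\ge\rho/(2k)$.

Divide $U_j$ into the bands

$$T_l=\{\,l\xi\le-t/a_j<(l+1)\xi\,\}.$$

Only integers $l$ with $|l\xi|\le1/(16k)$ occur, and there are at most $1/\xi$ of them. Let $p_l=\mathbf P^3(T_l)$ and $g_l=\mathbf E[ya;T_l]$, and let $\theta_l$ be $l\xi$ times the $j$-th unit vector. On $T_l$ we have $|t+\theta_l\cdot a|\le\xi$. So (6) gives, whenever $o+M\theta\in\Pi$,

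$$\big|(\theta-\theta_l)\cdot g_l-\mathbf E[\beta|f|;T_l]\big|\le2\xi p_l.\tag{7}$$

Compute estimates $\hat g_l$ within $\xi^2$ in norm and $\hat p_l\ge0$ within $\xi$. There are two cases.

*Case 1: $|\hat g_l|\ge16k\xi(\hat p_l+2\xi)$ for some $l$.* By (7) and $|\theta-\theta_l|\le2$,

$$\theta\cdot\hat g_l\ge-\frac{|\hat g_l|}{16k}-2\xi p_l-2\xi^2\ge-\frac{3|\hat g_l|}{16k}.$$

So $\hat g_l$ is a cut.

*Case 2: there is no such $l$.* Then $|g_l|\le16k\xi(p_l+3\xi)+\xi^2$ for all $l$, and so $\sum_l|g_l|\le65k\xi$. Summing (7) gives $\mathbf E[\beta|f|;U_j]\le132k\xi$.

Let $S$ be the part of $U_j$ where $|f|>1/K$. Since $Y\le1$, every triad in $S$ has gap at least $|w'\cdot z|>\tau/K$. By (2),

$$c\,(\tau\mathbf P^3(S)/K)^\kappa\le\mathbf E[\beta;S]\le132kK\xi.$$

By (5), $\mathbf P^3(S)\le\mathbf P^3(U_j)/K$. Hence $\mathbf E[\,|f|\mid U_j]\le3/K$.

Now let $g=\mathbf E[\mathrm{sign}(a_j)\,a\mid U_j]$. Its $j$-th coordinate is at least $1/\sqrt k$. By (6), $|\theta\cdot g|\le5/K$ whenever $o+M\theta\in\Pi$. An estimate $\hat g$ within $1/K$ therefore has $|\hat g|\ge1/(2k)$ and $|\theta\cdot\hat g|\le6/K\le|\hat g|/(2k)$. So $\hat g$ is a cut. □

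**Step 4: isolating mistakes.**

Lemma 3 relates only distances measured from the same case $A$, and we may never see $A$ again. Symmetry lets us relate distances measured from different cases by way of landmarks.

**Lemma 4** *There is a non-negligible $\mu$ with the following property. Given a rational $v$ and any $\iota\in(0,1)$, a procedure describes a set $T$ of triads on which $dist_v(A,B)\le dist_v(A,C)$. If $v$ is bad, then with probability at least $\pi/5$,*

- *$\mathbf P^3(T)\ge\mu$, and*
- *the triads in $T$ that are not $h$-mistakes of $v$ have probability at most $\iota$.*

*The procedure and the membership test for $T$ take time polynomial in the parameters, $1/\iota$ and the length of $v$.*

*Proof.* Obtain a view from Lemma 2, and obtain $u$ from Lemma 3 with $\tau=h/2$ and a value of $\rho$ fixed below. If either call is abandoned, return the empty set. For the analysis, assume that both succeed.

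Divide $[-2,2]$ into $J=\lceil8(K+1)/h\rceil$ equal intervals. The *color* of a visible pair is the interval containing $u\cdot\psi$. Visibility, color and $Y$ are all symmetric in the two cases of a pair.

A visible triad is a *clash* if its two pairs have the same color and $|Y(A,B)-Y(A,C)|>h$. By Lemma 3, clashes have probability at most $\rho$. Put

$$m=\lceil32J/\nu\rceil,\qquad\mu=\frac{\nu}{2m^2J^2},\qquad\rho=\left(\frac{\min(\iota,\nu/4)}{16mJ}\right)^2.$$

Draw landmarks $L_1,\dots,L_m$ from $\mathbf P$. For each $i$ and color $\chi$, the *cell* $(i,\chi)$ consists of the pairs $(A,B)$ such that both $(A,B)$ and $(A,L_i)$ are visible and have color $\chi$. Cells may overlap.

*Cells cover most visible pairs.* Fix $A$. Among the $m+1$ exchangeable cases $B,L_1,\dots,L_m$, at most $J$ form with $A$ a visible pair whose color occurs only once. So the expected probability of the visible pairs in no cell is at most $J/(m+1)$.

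*$Y$ is nearly constant on most of each cell.* For a case $L$, let $\rho_L$ be the probability of a clash given that the first case is $L$. Then $\mathbf E[\rho_L]\le\rho$.

Let $Z$ be the set of cases $A$ such that $(L,A)$ is visible with color $\chi$. If $\mathbf P(Z)>0$, averaging gives $A_0\in Z$ with

$$\mathbf P(\{A\in Z:|Y(L,A)-Y(L,A_0)|>h\})\le\min\left(\mathbf P(Z),\frac{\rho_L}{\mathbf P(Z)}\right)\le\sqrt{\rho_L}.$$

Put $Y_{L,\chi}=Y(L,A_0)$, and put $Y_{L,\chi}=0$ if $\mathbf P(Z)=0$. These numbers are used only in the analysis.

Call $(A,B)$ *irregular* if it lies in some cell $(i,\chi)$ with $|Y(A,B)-Y_{L_i,\chi}|>2h$. In that case either $(A,B,L_i)$ is a clash or, by symmetry, $|Y(L_i,A)-Y_{L_i,\chi}|>h$. By Jensen's inequality, the expected probability of the irregular pairs is at most $m(\rho+J\sqrt\rho)\le2mJ\sqrt\rho$.

By Markov's inequality, with probability at least $1/2$ over the landmarks, neither of these two probabilities exceeds four times its bound. Then the visible triads with an uncovered pair have probability at most $\nu/4$. The triads with an irregular pair have probability at most $\min(\iota,\nu/4)$.

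So the triads which satisfy (3), and whose two pairs are covered and not irregular, have probability at least $\nu/2$. There are therefore cells $(i,\chi)$ and $(i',\chi')$ such that the triads of this kind with $(A,B)$ in the first cell and $(A,C)$ in the second have probability at least $\mu$. Any one of these triads shows that

$$Y_{L_i,\chi}-Y_{L_{i'},\chi'}\ge9h-4h=5h.$$

Let

$$T=\{(A,B,C):(A,B)\in(i,\chi),\ (A,C)\in(i',\chi'),\ dist_v(A,B)\le dist_v(A,C)\}.$$

Then $\mathbf P^3(T)\ge\mu$. Every triad of $T$ without an irregular pair has $Y(A,B)-Y(A,C)\ge h$, and so is an $h$-mistake.

The procedure does not know which two cells are right. It describes $T$ as an unidentified member of the list of all $m^2J^2$ sets of this form, and Step 5 tests every member. The list contains a set with the stated properties with probability at least $\frac\pi2\cdot\frac9{10}\cdot\frac12\ge\frac\pi5$. □

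**Step 5: learning the weights.**

From now on $z=\phi(A,B)-\phi(A,C)$, so $|z|\le2R$. Put

$$\iota=\frac c2\left(\frac{h\mu}4\right)^\kappa,\quad N_0=\lceil16/\mu\rceil,\quad K_1=4n^3N_0,\quad r_0=\frac{\iota}{16RK_1}.$$

This is not circular, because $h$ and $\mu$ do not depend on $\iota$. We run the ellipsoid method in dimension $n$, starting from $2R\,\mathbb B$, with

$$\Pi=\{w+x:x\in[0,\infty)^n,\ |x|\le r_0\}.$$

By comparing volumes, there can be only $O(n^2\log(R/r_0))$ cuts. A round with ellipsoid $E=o+M\mathbb B$ goes as follows.

*Choosing a candidate.* Let $v=o+M\theta_0$, where the coordinates of $\theta_0$ are independent and uniform on $\{i/(2n^2N_0):0\le i<N_0\}$. Then $|\theta_0|\le1/(2n)$. Let $D$ be the set of triads with $|v\cdot z|<|z|_E/K_1$.

For $z\ne0$, some coordinate of $M^Tz/|z|_E$ has absolute value at least $1/n$. As the corresponding coordinate of $\theta_0$ varies, the values of $v\cdot z/|z|_E$ are at least $2/K_1$ apart. So each triad lies in $D$ with probability at most $1/N_0$, and $\mathbf P^3(D)\le\mu/8$ with probability at least $1/2$.

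We redraw $\theta_0$ until an estimate of $\mathbf P^3(D)$, accurate within $\mu/8$, is at most $\mu/4$. Then $\mathbf P^3(D)\le\mu/2$.

Any $g\ne0$ with $g\cdot(\theta-\theta_0)\ge0$ whenever $o+M\theta\in\Pi$ is a cut. In particular, if $v_{(i)}<0$, the $i$-th row of $M$ is a cut. So assume $v\in[0,\infty)^n$.

*Testing the candidate.* Run Lemma 4 independently $\lceil(5/\pi)\ln(1/\delta')\rceil$ times, where $\delta'$ is fixed below. For every listed set $T$, let

$$T'=\{\text{triads in }T\setminus D\text{ with }|z|_E\ge1/2\}.$$

Estimate $\mathbf E[y;T']$ within $\iota/4$, and *accept* $T'$ if the estimate is at least $3\iota/4$. If no set is accepted, return $W=v$.

Suppose $v$ is bad. With probability at least $1-\delta'$, some listed $T$ has the two properties of Lemma 4. An $h$-mistake has $(w-v)\cdot z\ge1$ by integrality. Since $w,v\in E$, it has $|z|_E\ge1/2$. So the $h$-mistakes in $T'$ have probability at least $\mu/2-\iota\ge\mu/4$, and the rest of $T'$ has probability at most $\iota$. By (2),

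$$\mathbf E[y;T']\ge c(h\mu/4)^\kappa-\iota=\iota.$$

Hence $T'$ is accepted, and $v$ is not returned.

*Making a cut.* Let $T'$ be any accepted set, whether or not it has the properties of Lemma 4. On $T'$ we have $v\cdot z\le-|z|_E/K_1\le-1/(2K_1)$. Let

$$p=\mathbf E\left[\frac{yz}{|v\cdot z|};T'\right].$$

Then $|p|\le4RK_1$, and

$$p\cdot v=-\mathbf E[y;T']\le-\frac\iota2,\qquad p\cdot w=\mathbf E\left[\frac{\beta|w\cdot z|}{|v\cdot z|};T'\right]\ge0.$$

So $p\cdot(x-v)\ge\iota/4$ for all $x\in\Pi$. In other words, $g=M^Tp$ satisfies $g\cdot(\theta-\theta_0)\ge\iota/4$ whenever $o+M\theta\in\Pi$.

The vector $g$ is the mean of observable vectors of norm at most $K_1$, so we can compute an estimate $\hat g$ within $\iota/16$. Since $|\theta-\theta_0|\le2$, we have $\hat g\cdot(\theta-\theta_0)>0$. Thus $\hat g$ is a cut.

There are polynomially many rounds, and each takes polynomial time. Let each estimate, each search for $\theta_0$ and each batch of calls to Lemma 4 fail with probability at most $\delta'$. This costs factors polynomial in $\log(1/\delta')$. We take $\delta'$ to be $\delta$ divided by a sufficiently large polynomial, and return the zero vector if the time bound is exceeded. A union bound completes the proof. □

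Figure 1 summarizes the algorithm.

```
Learn_from_unreliable_triads
begin
  E := a ball containing all admissible weights
  loop
    v := a tested random point near the center of E     (Step 5)
    if v has a negative coordinate then cut E
    else
      repeat polynomially many times
        Draw two cases and build a view for v.          (Lemma 2)
        Compute u and color the visible pairs.          (Lemma 3)
        Draw landmarks, form the cells, and list
          one set T for every two cells.                (Lemma 4)
      if the teacher contradicts v on some set T'
        then cut E using T'                             (Step 5)
        else return v
end
```

Figure 1: algorithm for unreliable triads

## Extension

In this section, we apply Theorem 1 to retrieval and then examine its conditions.

Let a case base consist of $m$ independent cases from $\mathbf P$, and run the algorithm with $\epsilon/m^2$ in place of $\epsilon$. Suppose it succeeds. By a union bound, with probability at least $1-\epsilon$ over the case base and a new case $A$ from $\mathbf P$, no two stored cases form a $\gamma$-mistake with $A$. The case retrieved by $W$ is then within a factor $1/(1-\gamma)$ of the truly nearest one.

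The theorem also covers Mahalanobis distances with integer matrices, for which $\phi(A,B)=(A-B)(A-B)^T$. Nonnegativity of the weights was used only in Step 5, where the orthant can be replaced by the cone of positive semidefinite matrices. If $x^Tvx<0$, then $xx^T$ separates $v$ from this cone, and $\Pi$ still contains a ball of radius $r_0$ divided by a polynomial.

To examine the conditions, let HS be the following problem. Examples $x$ are integer vectors with $b$-bit entries, drawn from an arbitrary distribution. An unknown vector $\omega$ of the same kind has $\omega\cdot x\ne0$ on all of them. The label $\mathrm{sign}(\omega\cdot x)$ is subject to bounded noise of rate $\eta$, and the true sign must be predicted with error at most $\epsilon$. *Small HS* is the special case in which $x\in\{-1,1\}^n$ and $s=\sum_i|\omega_i|$ is polynomial in $n$. A threshold can be absorbed into a constant coordinate.

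Both problems are believed to be hard. (Diakonikolas et al. 2022a) shows, for real examples and a small constant $\eta$, that subexponential hardness of Learning with Errors excludes polynomial-time learning to error $o(\eta)$, even when the optimal error tends to zero. (Diakonikolas et al. 2022b) proves a superpolynomial statistical query lower bound for half-spaces with weights $\pm1$ on the Boolean cube and $\eta=1/3$. These are instances of small HS.

**Theorem 2** *Let the teacher have bounded noise of rate $\eta<1/2$.*

1. *If Theorem 1 holds for weighted Euclidean distances with errors counted on all untied triads, in time independent of $\gamma$, then HS is solvable in polynomial time.*
2. *Small HS is solvable in polynomial time if the analogue of Theorem 1 holds in any one of these settings:*
   - *(a) weighted Euclidean distances, with $NEAR$/$FAR$ answers for a threshold $D^*$ on pairs from $\mathbf P^2$, and errors counted only where $|d(A,B)-D^*|\ge\gamma D^*$;*
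   - *(b) weighted Euclidean distances, with an arbitrary distribution of triads in place of $\mathbf P^3$;*
   - *(c) triads from $\mathbf P^3$, with $\phi$ not required to be symmetric.*

**Proof:** Write $\omega=\omega^+-\omega^-$ for the positive and negative parts, and let $\mathbf 1$ be the vector of ones. In each setting we simulate the teacher from labeled examples. A fixed type of question, which has constant probability, will have $\mathrm{sign}(\omega\cdot x)$ as its true answer. So the learned hypothesis predicts this sign with error $O(\epsilon)$.

*Part 1.* A case is, with probability $1/3$ each,

$$B_0=(-\mathbf 1,\mathbf 1,0),\qquad C_0=(\mathbf 1,-\mathbf 1,0),\qquad\text{or}\qquad X=(x,x,t),$$

where $x$ is a fresh example and $t$ is uniform in $\{1,\dots,2^j\}$. Let $W^*=(\omega^+,\omega^-,H)$, where the integer $H$ exceeds any total that the first $2n$ coordinates can contribute. Then

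$$d(X,B_0)-d(X,C_0)=4\,\omega\cdot x.$$

We answer $(X,B_0,C_0)$ and $(X,C_0,B_0)$ from the label of $x$. Any other triad whose last two cases lie in $\{B_0,C_0\}$ is tied or has an obvious answer. Every remaining triad is decided by the last coordinate, except with probability at most $2^{1-j}$. The learner's sample size is polynomial in $j$, so a polynomial $j$ makes the simulation exact with high probability.

*Part 2(a).* A case is, with probability $1/2$ each, the origin $O$ or $X=(x+2\cdot\mathbf 1,\,x-2\cdot\mathbf 1)$. Let $W^*=(\omega^+,\omega^-)$ and $D^*=5s$. Two cases of the same type have distance at most $4s$ and are $NEAR$. A mixed pair has

$$d(O,X)=5s+4\,\omega\cdot x,$$

and we answer it from the label of $x$. With $\gamma\le1/(5s)$, errors are counted on all pairs.

*Part 2(b).* Use only the triads $(X,B_0,C_0)$ of Part 1, without the last coordinate. Both distances are at most $4s$, so every gap is at least $1/s$.

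*Part 2(c).* A case is, with probability $1/2$ each, a special case $O$ or an example $x$. Let $\phi(x,O)=(1,x,-x)$, and let $\phi=(1,0,0)$ on all other ordered pairs. With $W^*=(3s,\omega^+,\omega^-)$, all distances lie in $[2s,4s]$, so (1) holds with $q=2$. The only untied triads have the form $(x,O,x')$ or $(x,x',O)$. Their gap is at least $1/(4s)$, and we answer them from the label of $x$. □

## Conclusion

Weights can be learned in polynomial time from random triads answered by an unreliable teacher, for every distribution of cases and to any accuracy outside near ties. This suffices to retrieve an almost nearest case. The same guarantee from $NEAR$/$FAR$ information would solve a noisy half-space problem that is believed to be hard, which is a computational reason to prefer the method of triads.

The degree of our polynomial is large, and we have not tried to reduce it. We do not know whether the number of triads can be made independent of the precision $b$, or whether symmetry suffices without inequality (1).
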